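# Optimal Network-Size-Independent Convergence Rates for Distributed Joint Transmission Design Under Path Loss, With and Without Fronthaul Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*—Servetnyk and Fung proposed a consensus-based dual decomposition for noncoherent joint transmission. Their primal convergence theorem leaves an error floor, does not ensure feasibility, and covers only a convex relaxation with unlimited fronthaul. The optimal rate for their design problems is determined herein for networks of bounded two-dimensional density with path-loss exponent $\kappa>2$. For the relaxation, a method that exchanges only prices and leakage values returns a feasible design after $O(n)$ rounds, with expected error $O(1/n)$ per transmission point. This holds for any fading with bounded moments, and the constant depends on neither the network size nor the spectral gap. If hop distances are comparable to planar distances, a clustering method attains the same rate for the original nonconvex problem. If, moreover, gains obey a deterministic path-loss bound and fronthaul capacities are bounded below, it approaches the global optimum of the fronthaul-limited problem at rate $1/n$, $(\log n)/n$ or $n^{2-\kappa}$, for $\kappa>3$, $\kappa=3$ and $\kappa<3$, respectively. The clustering method solves nonconvex subproblems exactly and is not claimed to run in polynomial time. All these rates are shown to be worst-case optimal among algorithms that return feasible designs.

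*Index Terms*—Cell-free MIMO, distributed optimization, dual decomposition, fronthaul constraint, lower bounds, path loss.

## I. INTRODUCTION

CELL-FREE networks let many transmission points (TPs) serve each user equipment (UE) on the same spectrum. Since such networks are meant to cover large areas, a distributed design should keep its accuracy as the network grows. Servetnyk and Fung [1] formulated noncoherent joint transmission as the maximization of received power, less a selection penalty, under leakage, power and fronthaul constraints.

Their main result [1, Theorem 4] concerns the convex relaxation without the fronthaul constraint. For $Q$ TPs, dual bound $\Lambda$ and step size $c^{(n)}$, it bounds the objective error at iteration $n$ by $5Q\Lambda^2/(2nc^{(n)})+e^{(n)}$. The term $e^{(n)}$ contains a multiple of $Q$ that does not decay, and the first term does not decay under the suggested step size either. Feasibility is not guaranteed, and no such theorem is given for the nonconvex problems.

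Stronger results exist for general coupled convex programs. The error floor of [2] was removed by primal averaging in [3]. Rates of $O(1/n)$ for objective error and constraint violation were obtained in [4], [5], and [6] proves linear convergence under additional regularity. These bounds depend on the network. For nonsmooth costs, the round count in [7] grows with the square root of the condition number of the gossip matrix, which is of order $\sqrt Q$ on a square grid. For general consensus problems this factor is unavoidable [8].

Sparse coupling allows more local methods [9], and strong convexity gives decay of sensitivities [10]. Local approximation schemes are also known for packing programs [11], [12]. These take the participants of a constraint to be neighbors, and they rely on feasibility being preserved when variables are set to zero. Neither property holds in [1]. Every TP enters every leakage constraint, and silencing one TP can violate the fronthaul constraint of another. Table I summarizes the comparison.

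**Table I.** Guarantees after $n$ iterations or rounds.

| | Problem | Error per TP | Limitations |
|---|---|---|---|
| [1], [2] | Convex | Does not vanish | May be infeasible |
| [4], [5], [7] | Convex | $O(1/n)$ | Network-dependent, may be infeasible |
| [11], [12] | Packing programs | $1/n$ up to logarithms | Participants must be neighbors |
| Theorem 2 | Relaxation in [1] | $O(1/n)$, optimal | Assumptions 1, 2 |
| Theorem 3(a) | Original problem in [1] | $O(1/n)$, optimal | Assumptions 1–3, exact cluster solves |
| Theorem 3(b) | With limited fronthaul | $O(\psi_\kappa(n))$, optimal | Assumptions 1–4, exact cluster solves |

The contributions of this work are the following.

- A dual decomposition is proposed whose output is always feasible and whose error per TP is $O(1/n)$, uniformly in the network size and the penalty parameter. No dual bound or strong convexity is assumed. Rayleigh fading with log-normal shadowing is covered.
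- The guarantee is extended to the global optimum of the original problem, including its rank constraint, $\ell_0$ penalty and fronthaul constraint. No global convergence rate appears to have been known for this problem.
- Matching lower bounds are proved within the channel model of [1]. In the worst case, limited fronthaul slows convergence exactly when $\kappa\le3$.

Several tools are borrowed. The iteration in Section IV is a diagonally preconditioned Chambolle–Pock method [13], analyzed from the proximal point viewpoint of [14], with each multiplier kept on its own subnetwork as in [9]. Bounded serving sets are standard in scalable cell-free systems [15]. The clusters come from the shifting technique [16], and Lemma 2 is a variant of Jaffard's lemma [17]. The lower bound combines indistinguishability in the model of [18] with the comparison of interface and field energies familiar from ferromagnets [19]. The new parts are the weights and repair step that handle infinite-range coupling, the control of the fronthaul back-off cascade, and the hard instances.

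Sections II and III give the model and the problems. Sections IV and V present the first algorithm and its convergence. Section VI treats the nonconvex problems, and Section VII gives the lower bounds. Section VIII concludes, and all proofs are in the Appendix.

*Notations:* $[x]_+=\max\{x,0\}$, $\|\cdot\|_2$ is the spectral norm, and $\|X\|_{L^l}=(\mathbb E|X|^l)^{1/l}$. The letter $K$ denotes constants, possibly different at each occurrence, that depend only on $I_{th}$, $\sigma^2$ and the constants in the assumptions in force. They do not otherwise depend on $n$, $\alpha$, the graph, or the numbers of TPs, UEs and antennas.

## II. SYSTEM MODEL

There are $Q$ TPs, indexed by $q,r$, and $I$ UEs, indexed by $i,j$. The TPs are joined by an undirected graph with hop distance $d$. Each UE has a home TP, and distances to a UE are measured to its home. Write $D=1+d$.

Let $\mathbf H_i^q\in\mathbb C^{n_R\times n_T}$ be the channel and $\mathbf F_i^q\in\mathbb C^{n_T\times B}$ the precoder from TP $q$ to UE $i$. With $\mathbf Q_i^q=\mathbf F_i^q\mathbf F_i^{qH}$, the received power and the leakage to UE $j\ne i$ are

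$$R_i^q=tr(\mathbf H_i^q\mathbf Q_i^q\mathbf H_i^{qH}),\qquad L_{ij}^q=tr(\mathbf H_j^q\mathbf Q_i^q\mathbf H_j^{qH}).$$

For the power budget $P^q>0$, define $G_{qi}=P^q\|\mathbf H_i^q\|_2^2$ and $p_i^q=tr(\mathbf Q_i^q)/P^q$. Then

$$R_i^q\le p_i^qG_{qi},\qquad L_{ij}^q\le p_i^qG_{qj}.\tag{1}$$

The layout (graph, homes and positions) and the system parameters are known to all TPs. The channels $\mathbf H_i^q$ are initially known only to TP $q$. In one *round*, each TP sends one message to each neighbor. Information travels in no other way.

## III. PROBLEM FORMULATION

The design problem of [1] is

$$\max\ f=\sum_qf^q,\qquad f^q=\sum_i\big(R_i^q-\phi(\mathbf F_i^q)\big)\tag{2a}$$
$$s.t.\ \sum_qL_{ij}^q\le I_{th}\quad\forall i\ne j,\tag{2b}$$
$$\sum_ip_i^q\le1\quad\forall q,\tag{2c}$$

where $I_{th}>0$. In the *original* problem, $\phi(\mathbf F)=\alpha\|\mathbf F\|_0^2$ with $\alpha\ge0$. In the *relaxed* problem, $B=n_T$ and $\phi(\mathbf F)=\alpha\mathbf 1^T|\mathbf F\mathbf F^H|\mathbf 1$, so (2) is convex in the matrices $\mathbf Q_i^q\succeq\mathbf 0$. In both cases $\phi\ge0$, $\phi(\mathbf 0)=0$, and scaling a precoder down does not increase $\phi$.

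With *limited fronthaul*, either problem also carries the constraint

$$\sum_i\ln\Big(1+\frac{R_i^q}{N_i}\Big)\le C^q\quad\forall q,\qquad N_i=\sigma^2+\sum_r\sum_{j\ne i}L_{ji}^r,\tag{3}$$

where $\sigma^2>0$. The global optimal value of the problem under discussion is denoted by $f^\star$. It is attained, since the feasible set is compact and $f$ is upper semicontinuous.

## IV. DISTRIBUTED ALGORITHM WITH UNLIMITED FRONTHAUL

This section concerns the relaxed problem. The algorithm uses a horizon $n$, an integer radius $s\ge1$, and the constants $\rho,\kappa$ of Section V.

### A. Local Processing

UE $i$ may be served only by $\mathcal S_i=\{q:D_{qi}\le s\}$. TP $q$ is *muted* if $G_{qj}>I_{th}/(\rho s^2)$ for some $j$ with $D_{qj}>s$. Let $\mathcal C^q$ be the set of positive semidefinite tuples $\mathbf Q^q=(\mathbf Q_i^q)_i$ that satisfy (2c) and have $\mathbf Q_i^q=\mathbf 0$ whenever $q\notin\mathcal S_i$ or $q$ is muted.

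A pair $k=(i,j)$ with $i\ne j$ is *priced* if $D_{ij}\le2s$. Fix a shortest-path tree rooted at the home of $j$, and let $\mathcal T_k$ be the union of its paths from $\mathcal S_i$ to the root. Each $q\in\mathcal T_k$ holds a price $\lambda_k^q$ and the weights

$$a_k^q=I_{th}D_{ij}^{\kappa}D_{qj}^{-\kappa-1},\qquad w_k^q=a_k^q+\sum_{c\text{ child of }q}w_k^c.\tag{4}$$

The local step is

$$\mathbf Q^{q(t+1)}\in\arg\max_{\mathbf Q^q\in\mathcal C^q}\ f^q-\sum_{k:\,q\in\mathcal T_k}\Big(\lambda_k^{q(t)}L_k^q+\frac{(L_k^q-L_k^{q(t)})^2}{2a_k^q}\Big).\tag{5}$$

### B. Adaptive Allocation of the Leakage Budget

Let $y_k^q$ be the budget granted to the subtree of $q$, with $y_k^q\equiv I_{th}$ at the root. The excess leakage of TP $q$ is

$$e_k^q=L_k^q+\sum_{c\text{ child of }q}y_k^c-y_k^q.$$

Budgets of non-root TPs, with parent $pa(q)$, and all prices are updated by

$$y_k^{q(t+1)}=y_k^{q(t)}+w_k^q\big(\lambda_k^{q(t)}-\lambda_k^{pa(q)(t)}\big),\tag{6}$$
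$$\lambda_k^{q(t+1)}=\Big[\lambda_k^{q(t)}+\frac{2e_k^{q(t+1)}-e_k^{q(t)}}{4w_k^q}\Big]_+.\tag{7}$$

Both ends of a link can evaluate (6) after one exchange of prices.

### C. Feasibility Repair

Let $\bar{\mathbf Q}=\frac1n\sum_{t=1}^n\mathbf Q^{(t)}$ have leakages $\bar L_k^q$. For a priced pair $k=(i,j)$, put

$$v_k=\Big[\sum_q\bar L_k^q-I_{th}\Big]_+,\qquad\eta_k=\frac{v_k}{v_k+I_{th}/2}.$$

Let $b_k$ be the least positive integer with $\sum_{q:D_{qj}>b_k}\bar L_k^q\le I_{th}/2$. Only TPs within this radius of the victim back off:

$$\hat{\mathbf Q}_i^q=\Big(1-\max_{j:\,(i,j)\text{ priced},\ D_{qj}\le b_{ij}}\eta_{ij}\Big)\bar{\mathbf Q}_i^q,\tag{8}$$

where an empty maximum is zero.

---
**Algorithm 1:** Path-loss-weighted dual decomposition.

0. *Initialization:* Set all covariances, prices and non-root budgets to zero.
1. *Iteration:* For $t=0,\dots,n-1$, exchange prices with tree neighbors and apply (5), (6) and (7).
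2. *Repair:* Each root collects the values $\bar L_k^q$, summed by depth, and sends $(\eta_k,b_k)$ down its tree.
3. *Output:* Each TP applies (8).
---

## V. ALGORITHM CONVERGENCE

**Assumption 1.** *The graph is connected. For every TP $q$ and every $t\ge1$, at most $\rho t^2$ TPs $r$ have $D_{qr}\le t$, and at most $\rho t^2$ UEs $i$ have $D_{qi}\le t$.*

**Assumption 2.** *For some $\kappa>2$, $G_{qi}=\xi_{qi}D_{qi}^{-\kappa}$, where $\|\xi_{qi}\|_{L^l}\le\mu_l<\infty$ for all $q,i$ and all $l\ge1$.*

No independence is required. Both assumptions hold, uniformly in the network size, for hexagonal layouts with the fading and shadowing model of [1], where $\kappa=3.76$. They also hold, with suitable constants, for any fixed connected network with any fixed channels. Hence no instance covered by [1, Theorem 4] with $I_{th}>0$ is excluded.

**Theorem 1.** *Feasibility*

*Under Assumption 1, for every channel realization, Algorithm 1 returns a feasible point of the relaxed problem within $n+6s$ rounds. Each message contains at most $2\min\{I(I-1),36\rho^2s^4\}$ numbers.*

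**Theorem 2.** *Primal objective convergence*

*Let Assumptions 1 and 2 hold, and consider the relaxed problem with unlimited fronthaul.*

*(a) For every $\alpha\ge0$ and $n\ge1$, Algorithm 1 with $s=\lceil\sqrt n\,\rceil$ satisfies*

$$0\le\mathbb E\big[f^\star-f(\hat{\mathbf Q})\big]\le\frac{KQ}{n}.\tag{9}$$

*(b) If $\alpha>0$ and all $\xi_{qi}\le g$, then (9) also holds for any fixed $s$ with $gs^{-\kappa}\le\min\{\alpha\min_qP^q,\ I_{th}/(\rho s^2)\}$.*

The algorithm is deterministic, and the expectation is over the channels. Theorems 1 and 2 are proved in Appendices B and C.

## VI. EXTENSION TO THE ORIGINAL PROBLEM AND LIMITED FRONTHAUL

Two further assumptions are used for the nonconvex problems.

**Assumption 3.** *The TPs have positions $\mathbf z_q\in\mathbb R^2$ with $\|\mathbf z_q-\mathbf z_r\|_\infty\le d_{qr}\le\beta\|\mathbf z_q-\mathbf z_r\|_\infty$.*

**Assumption 4.** *$G_{qi}\le gD_{qi}^{-\kappa}$ and $0<C_{\min}\le C^q<\infty$ for all $q,i$.*

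Cut the plane into squares of side $n/(2\beta)$. The TPs in one square form a *cluster*, and each UE belongs to the cluster of its home. Write $q\not\sim r$ for members of different clusters, and define

$$\Gamma_0=\sum_q\max_{r\not\sim q}D_{qr}^{-2},\qquad\Gamma=\sum_q\sum_{r\not\sim q}D_{qr}^{-\kappa}.$$

The offset of the squares is chosen to minimize $\Gamma_0$ if fronthaul is unlimited, and $\Gamma$ otherwise. This choice depends only on the layout.

With unlimited fronthaul, the *cluster problem* of a cluster $\mathcal A$ is (2) with $\mathbf F_i^q=\mathbf 0$ unless both $q$ and $i$ belong to $\mathcal A$.

With limited fronthaul, choose a constant $b_0\ge1$ such that $g\sum_{q:D_{qj}>b_0}D_{qj}^{-\kappa}\le I_{th}/4$ for all $j$. This is possible by Lemma 1(a). Call $q$ a *guard* if $D_{qr}\le b_0$ for some $r\not\sim q$, and reserve at UE $j$ the margin

$$\tau_j=g\sum_{q\not\sim j,\ q\text{ not a guard}}D_{qj}^{-\kappa}\le I_{th}/4.$$

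The cluster problem now maximizes $\sum_{q\in\mathcal A}f^q$ over the precoders from $\mathcal A$ to all UEs. Guards are silent, and the constraints are (2c) and

$$\sum_{q\in\mathcal A}L_{ij}^q\le I_{th}-\tau_j\quad\forall j\in\mathcal A,\ \forall i\ne j,\tag{10a}$$
$$\sum_i\ln\Big(1+\frac{R_i^q}{N_i^{\mathcal A}}\Big)\le C^q\quad\forall q\in\mathcal A,\qquad N_i^{\mathcal A}=\sigma^2+\sum_{r\in\mathcal A}\sum_{j\ne i}L_{ji}^r.\tag{10b}$$

---
**Algorithm 2:** Clustered design and selection.

1. *Communication:* One TP in each cluster collects the channels known to its cluster.
2. *Local optimization:* It solves the cluster problem to global optimality.
3. *Output:* It returns the precoders $\hat{\mathbf F}$ to the members.
---

TPs in one cluster are at most $n/2$ hops apart, so $n$ rounds suffice. Define

$$\psi_\kappa(n)=\frac1n\sum_{t=1}^nt^{2-\kappa}\asymp\begin{cases}n^{2-\kappa},&2<\kappa<3,\\ n^{-1}\log(n+1),&\kappa=3,\\ n^{-1},&\kappa>3.\end{cases}$$

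**Theorem 3.** *Convergence to the global optimum*

*Let Assumptions 1–3 hold, and consider either the original or the relaxed problem.*

*(a) With unlimited fronthaul, the output of Algorithm 2 is feasible and $\mathbb E[f^\star-f(\hat{\mathbf F})]\le KQ/n$.*

*(b) With limited fronthaul and Assumption 4, the output is feasible and $f^\star-f(\hat{\mathbf F})\le KQ\,\psi_\kappa(n)$.*

The difficulty in (b) is that lower interference makes (3) harder to satisfy. A TP that backs off therefore forces others to back off. Appendix D shows that this cascade multiplies the loss only by a constant.

## VII. ALGORITHM OVERHEAD AND COMPLEXITY

An iteration of Algorithm 1 takes one round and one convex program per TP, with no more variables than the local program in [1]. No channel matrix is transmitted. In the setting of Theorem 2(b), the sizes of the messages and local programs do not grow with $n$, $Q$ or $I$.

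Algorithm 2 is heavier. It shares channels within clusters, and no polynomial bound is claimed for its optimization step.

The number of rounds cannot be improved in order for either algorithm.

**Theorem 4.** *Lower bounds*

*For every $\kappa>2$ there is $c_\kappa>0$ with the following property. Let $n\ge1$ and let $Q$ be any multiple of $128n^2$. Consider any $n$-round algorithm that always returns feasible precoders. It may use shared randomness, unlimited messages and unlimited computation.*

*(a) With unlimited fronthaul, its expected error is at least $c_\kappa Q/n$ on some instance with $Q$ TPs.*

*(b) With limited fronthaul, its expected error is at least $c_\kappa Q\,\psi_\kappa(n)$ on some instance with $Q$ TPs.*

*The instances are grids with $n_T=2$, $n_R=1$ and $\alpha=0$. They satisfy the assumptions of the corresponding part of Theorem 3 with constants depending only on $\kappa$. The bounds hold for both the original and the relaxed problem.*

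The proof is in Appendix E. These are worst-case bounds, and they do not exclude faster convergence under a particular fading law.

## VIII. CONCLUSION

Under the stated density and path-loss assumptions, the error floor of [1] has been replaced by a vanishing error per TP that does not depend on the network size. The optimal worst-case rate is $1/n$ with unlimited fronthaul and $\psi_\kappa(n)$ with limited fronthaul. Both are of order $1/n$ at the exponent $3.76$ used in [1]. The fronthaul-limited problem with unbounded fading remains open.

## APPENDIX A
## BASIC RELATIONS

The triangle inequality gives, for any TPs or UEs $a,b,c$,

$$D_{ab}\le D_{ac}D_{cb}.\tag{11}$$

**Lemma 1.** *Let Assumption 1 hold and let $t\ge1$. The constants below may depend on $b,b',l$.*

*(a) For $b>2$, $\sum_{r:D_{qr}\ge t}D_{qr}^{-b}\le Kt^{2-b}$. The same holds for sums over UEs.*

*(b) $\sum_r\min\{1,D_{qr}/n\}D_{qr}^{-\kappa}\le K\psi_\kappa(n)$.*

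*(c) Under Assumption 2, for $b>b'\ge0$, $\big\|\max_{j:D_{qj}\ge t}\xi_{qj}D_{qj}^{-b}\big\|_{L^l}\le Kt^{-b'}$.*

*Proof.* (a) The shell $2^mt\le D<2^{m+1}t$ contributes at most $4\rho(2^mt)^{2-b}$. Sum over $m\ge0$.

(b) A shell $2^m\le D<2^{m+1}$ with $2^m\le n$ contributes at most $K2^{m(3-\kappa)}/n\le(K/n)\sum_{2^{m-1}<t\le2^m}t^{2-\kappa}$. By (a), the remaining TPs contribute at most $Kn^{2-\kappa}\le K\psi_\kappa(n)$.

(c) Increasing $l$ if necessary, assume $l(b-b')>2$. Bounding the maximum by a sum and using (a), the $l$th moment is at most $K\mu_l^lt^{2-bl}\le Kt^{-b'l}$. $\square$

**Lemma 2.** *Let Assumption 1 hold. Let $\boldsymbol\Pi$ be a nonnegative $Q\times Q$ matrix with row sums at most $1-\delta<1$ and $\Pi_{qr}\le AD_{qr}^{-\kappa}$. Then the column sums of $\sum_{l\ge0}\boldsymbol\Pi^l$ are bounded in terms of $A,\delta,\rho,\kappa$ alone.*

*Proof.* Fix a column $o$ and put $\varphi_q=(M+d_{qo})^{-\kappa}$, with $M\ge1$ to be chosen. Splitting the sum at $D_{qo}=M$ gives $\sum_q\varphi_q\le KM^{2-\kappa}$. Choose $\epsilon\in(0,1)$ with $(1-\delta)(1-\epsilon)^{-\kappa}\le1-\delta/2$.

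If $d_{qr}\le\epsilon(M+d_{qo})$, then $\varphi_r\le(1-\epsilon)^{-\kappa}\varphi_q$. Otherwise $\Pi_{qr}\le A\epsilon^{-\kappa}\varphi_q$. Therefore, for a large enough constant $M$,

$$(\boldsymbol\Pi\boldsymbol\varphi)_q\le\big(1-\delta/2+KA\epsilon^{-\kappa}M^{2-\kappa}\big)\varphi_q\le(1-\delta/4)\varphi_q.$$

The $o$th unit vector is entrywise at most $M^\kappa\boldsymbol\varphi$. Hence column $o$ of $\sum_l\boldsymbol\Pi^l$ is at most $4M^\kappa\boldsymbol\varphi/\delta$, whose sum is bounded. $\square$

## APPENDIX B
## PROOF OF THEOREM 1

Averaging and scaling down preserve membership in $\mathcal C^q$, so only (2b) must be checked.

If $(i,j)$ is not priced, every $q\in\mathcal S_i$ has $D_{qj}>s$. Each such TP is muted or leaks at most $I_{th}/(\rho s^2)$. Since $|\mathcal S_i|\le\rho s^2$, (2b) holds.

If $k$ is priced and $v_k=0$, (2b) holds already. If $v_k>0$, the TPs with $D_{qj}\le b_k$ leak at least $v_k+I_{th}/2$ in total. Step (8) removes at least the fraction $\eta_k$ of this amount, which is at least $v_k$.

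Every $q\in\mathcal T_k$ has $D_{qj}<3s$. In Step 2, each TP first sends its own value to its parent, and in each later round forwards the sum it has just received. The root obtains the sum at depth $t$ in round $t$. Collection and reply thus take at most $6s$ rounds, with at most two numbers per tree in each message. Finally, a TP lies in at most $\rho(3s)^2\cdot\rho(2s)^2$ trees. $\square$

## APPENDIX C
## PROOF OF THEOREM 2

**Lemma 3.** *Let $\mathbf Q^\circ\in\prod_q\mathcal C^q$ satisfy (2b), with leakages $L_k^{\circ q}$. For any numbers $\Lambda_k\ge0$,*

$$f(\mathbf Q^\circ)-f(\bar{\mathbf Q})+\sum_k\Lambda_kv_k\le\frac1n\sum_{k=(i,j)}\sum_{q\in\mathcal T_k}D_{qj}\Big(\frac{(L_k^{\circ q})^2}{a_k^q}+4\Lambda_k^2a_k^q\Big).\tag{12}$$

*Proof.* Let $\mathbf u$ collect the covariances and the non-root budgets. The excess vector $\mathbf e(\mathbf u)$ is affine. Denote its linear part by $\mathbf A$, and put $\mathcal L(\mathbf u,\boldsymbol\lambda)=f-\boldsymbol\lambda^T\mathbf e(\mathbf u)$. Define the quadratic forms

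$$\|\mathbf u\|_p^2=\sum_{k,q}\frac{(L_k^q)^2}{a_k^q}+\sum_{k,\ q\text{ not root}}\frac{(y_k^q)^2}{w_k^q},\qquad\|\boldsymbol\lambda\|_d^2=\sum_{k,q}4w_k^q(\lambda_k^q)^2.$$

By (4) and the Cauchy–Schwarz inequality,

$$\big((\mathbf A\mathbf u)_k^q\big)^2\le2w_k^q\Big(\frac{(L_k^q)^2}{a_k^q}+\sum_{c\text{ child of }q}\frac{(y_k^c)^2}{w_k^c}+\frac{(y_k^q)^2}{w_k^q}\Big),$$

with the last term absent at the root. Each budget occurs in two of these inequalities. Dividing by $4w_k^q$ and summing gives $|\boldsymbol\lambda^T\mathbf A\mathbf u|\le\|\boldsymbol\lambda\|_d\|\mathbf u\|_p$. For $\mathbf x=(\mathbf u,\boldsymbol\lambda)$, the symmetric form

$$\langle\mathbf x,\mathbf x'\rangle=\langle\mathbf u,\mathbf u'\rangle_p+\langle\boldsymbol\lambda,\boldsymbol\lambda'\rangle_d-\boldsymbol\lambda^T\mathbf A\mathbf u'-\boldsymbol\lambda'^T\mathbf A\mathbf u$$

therefore satisfies $0\le\|\mathbf x\|^2\le2\|\mathbf u\|_p^2+2\|\boldsymbol\lambda\|_d^2$.

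Write $+$ for iteration $t+1$. By (5) and (6), $\mathbf u^+$ maximizes $\mathcal L(\mathbf u,\boldsymbol\lambda^{(t)})-\frac12\|\mathbf u-\mathbf u^{(t)}\|_p^2$. Its optimality condition and that of the projection (7) give, for all admissible $\mathbf u$ and all $\boldsymbol\lambda\ge\mathbf 0$,

$$\mathcal L(\mathbf u,\boldsymbol\lambda^+)-\mathcal L(\mathbf u^+,\boldsymbol\lambda^+)\le\langle\mathbf u^+-\mathbf u^{(t)},\mathbf u-\mathbf u^+\rangle_p-(\boldsymbol\lambda^+-\boldsymbol\lambda^{(t)})^T\mathbf A(\mathbf u-\mathbf u^+),$$
$$\mathcal L(\mathbf u^+,\boldsymbol\lambda^+)-\mathcal L(\mathbf u^+,\boldsymbol\lambda)\le\langle\boldsymbol\lambda^+-\boldsymbol\lambda^{(t)},\boldsymbol\lambda-\boldsymbol\lambda^+\rangle_d-(\boldsymbol\lambda-\boldsymbol\lambda^+)^T\mathbf A(\mathbf u^+-\mathbf u^{(t)}).$$

The right-hand sides add up to $\langle\mathbf x^+-\mathbf x^{(t)},\mathbf x-\mathbf x^+\rangle\le\frac12\|\mathbf x-\mathbf x^{(t)}\|^2-\frac12\|\mathbf x-\mathbf x^+\|^2$. Since $\mathbf x^{(0)}=\mathbf 0$,

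$$\sum_{t=1}^n\big(\mathcal L(\mathbf u,\boldsymbol\lambda^{(t)})-\mathcal L(\mathbf u^{(t)},\boldsymbol\lambda)\big)\le\|\mathbf u\|_p^2+\|\boldsymbol\lambda\|_d^2.\tag{13}$$

Let $\mathbf u$ consist of $\mathbf Q^\circ$, with $y_k^q$ equal to the sum of $L_k^{\circ r}$ over the subtree of $q$. Then $\mathbf e(\mathbf u)\le\mathbf 0$, so $\mathcal L(\mathbf u,\boldsymbol\lambda^{(t)})\ge f(\mathbf Q^\circ)$.

Take $\lambda_k^q=\Lambda_k$ if $v_k>0$, and zero otherwise. Since $\sum_qe_k^q=\sum_qL_k^q-I_{th}$ and $f$ is concave, the average of $\mathcal L(\mathbf u^{(t)},\boldsymbol\lambda)$ is at most $f(\bar{\mathbf Q})-\sum_k\Lambda_kv_k$.

It remains to bound the right-hand side of (13). The weight $w_k^q$ is the sum of $a_k^r$ over the subtree of $q$. By Cauchy–Schwarz, $(y_k^q)^2/w_k^q$ is at most the sum of $(L_k^{\circ r})^2/a_k^r$ over that subtree. Each $r$ lies in $D_{rj}$ subtrees, one of which is the whole tree. This gives (12). $\square$

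*Proof of Theorem 2.* The first inequality in (9) follows from Theorem 1. Three losses are bounded for the second.

*Truncation.* Obtain $\mathbf Q^\circ$ from an optimal solution by zeroing the links excluded from the sets $\mathcal C^q$. By (1) and $\phi\ge0$,

$$f^\star-f(\mathbf Q^\circ)\le\sum_q\Big(\max_{i:D_{qi}>s}G_{qi}+1_{\{q\text{ muted}\}}\max_iG_{qi}\Big).$$

By Lemma 1(c), the first maximum has mean at most $Ks^{-2}$, and the second has bounded $L^2$ norm. Lemma 1(c) with $2<b'<\kappa$ and Markov's inequality give $\Pr(q\text{ muted})\le Ks^{(2-b')l}\le Ks^{-4}$ for large $l$. By Cauchy–Schwarz, the expected loss in case (a) is at most $KQs^{-2}\le KQ/n$.

In case (b) no TP is muted. Each excluded link has value at most $p_i^q(G_{qi}-\alpha P^q)\le0$, because $\mathbf 1^T|\mathbf Q|\mathbf 1\ge tr(\mathbf Q)$. Hence there is no loss. The remaining estimates do not depend on $s$.

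*Repair.* Let $\bar b_j$ be the least positive integer with $\sum_{q:D_{qj}>\bar b_j}G_{qj}\le I_{th}/2$, so that $b_{ij}\le\bar b_j$. The value of a link is positively homogeneous in $\mathbf Q_i^q$ and at most $G_{qi}$. Since $\eta_k\le2v_k/I_{th}$,

$$f(\bar{\mathbf Q})-f(\hat{\mathbf Q})\le\sum_k\Lambda_kv_k,\qquad\Lambda_{ij}=\frac2{I_{th}}\sum_{q:D_{qj}\le\bar b_j}G_{qi}.\tag{14}$$

By Minkowski's inequality and Lemma 1(a), $\|\sum_{q:D_{qj}\ge t}G_{qj}\|_{L^l}\le K\mu_lt^{2-\kappa}$. Markov's inequality with large $l$ then gives $\Pr(\bar b_j\ge t)\le Kt^{-8\kappa}$ for integers $t\ge1$. By Minkowski, Cauchy–Schwarz and (11),

$$\|\Lambda_{ij}\|_{L^2}\le K\sum_qD_{qi}^{-\kappa}\Pr(\bar b_j\ge D_{qj})^{1/4}\le K\sum_qD_{qi}^{-\kappa}D_{qj}^{-2\kappa}\le KD_{ij}^{-\kappa}.\tag{15}$$

*Iteration.* By (14) and Lemma 3, $f(\mathbf Q^\circ)-f(\hat{\mathbf Q})$ is at most the right-hand side of (12). Fix $q$. By (1), (4) and Lemma 1(a), the first terms belonging to $q$ sum to at most

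$$\frac1{I_{th}}\sum_i(p_i^{\circ q})^2\sum_j\xi_{qj}^2D_{qj}^{2-\kappa}D_{ij}^{-\kappa}\le K\max_j\xi_{qj}^2D_{qj}^{2-\kappa}.$$

This has mean at most $K$ by Lemma 1(c) with $b=(\kappa-2)/2$. By (15), the second terms have total mean at most $K\sum_jD_{qj}^{-\kappa}\sum_iD_{ij}^{-\kappa}\le K$. Summing over $q$ proves (9). $\square$

## APPENDIX D
## PROOF OF THEOREM 3

The chosen offset is at least as good as a uniformly random one. For a random offset, $\Pr(q\not\sim r)\le4\beta d_{qr}/n$. Also, a side of a square passes within distance $t$ of $\mathbf z_q$ with probability at most $8\beta t/n$. Using Lemma 1(b) for $\Gamma$, the respective minimizers satisfy

$$\Gamma\le KQ\psi_\kappa(n),\qquad\Gamma_0\le Q\int_1^\infty\frac2{t^3}\cdot\frac{8\beta t}n\,dt=\frac{16\beta Q}n.\tag{16}$$

**(a)** Constraint (2b) for $(i,j)$ involves only the cluster of $i$, which enforces it. Hence the output is feasible.

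Deleting the links between clusters from an optimal solution leaves a feasible point of every cluster problem. The loss is at most $\sum_q\max_{i\not\sim q}G_{qi}$. By Lemma 1(c) with $b'=2$, its mean is at most $K\Gamma_0$. Now apply (16).

**(b)** Other clusters add at most $\tau_j$ to any leakage at UE $j$, so (10a) implies (2b). Since $N_i\ge N_i^{\mathcal A}$, (10b) implies (3). Hence the output is feasible. It remains to construct good feasible points of the cluster problems.

*The influence matrix.* Evaluate the following quantities at an optimal solution:

$$x_{qi}=\frac{R_i^q}{N_i},\qquad\omega_{qi}=\frac{x_{qi}}{1+x_{qi}},\qquad\pi_{ir}=\frac{\sum_{j\ne i}L_{ji}^r}{N_i},$$
$$W_q=\sum_i\omega_{qi}+C^q-\sum_i\ln(1+x_{qi}),\qquad\Pi_{qr}=\frac1{W_q}\sum_i\omega_{qi}\pi_{ir}.$$

By (1) and Lemma 1(a), $\sigma^2/N_i\ge\delta$ for a constant $\delta>0$, so $\sum_r\pi_{ir}\le1-\delta$. By (3), $W_q\ge\sum_i\omega_{qi}$. Thus the row sums of $\boldsymbol\Pi$ are at most $1-\delta$.

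Since $x_{qi}\le g/\sigma^2$, it holds that $\omega_{qi}\ge\ln(1+x_{qi})/(1+g/\sigma^2)$. With (3), this gives $W_q\ge C_{\min}/(1+g/\sigma^2)>0$. Hence, by (1) and (11),

$$\Pi_{qr}\le K\sum_ip_i^qD_{qi}^{-\kappa}D_{ri}^{-\kappa}\le KD_{qr}^{-\kappa}.\tag{17}$$

*The back-off.* Let $\mathcal O_q$ be the set of TPs that are guards or lie outside the cluster of $q$. Define

$$\zeta_q=\frac1{\delta^2}\sum_{r\in\mathcal O_q}\Pi_{qr}+\frac4{I_{th}}\sum_{j:D_{qj}\le b_0}\tau_j,\qquad\mathbf u=\sum_{l\ge0}\boldsymbol\Pi^l\boldsymbol\zeta,$$

so that $\mathbf u=\boldsymbol\Pi\mathbf u+\boldsymbol\zeta$. Set $\theta_q=0$ for guards and $\theta_q=1/(1+u_q)$ otherwise. Multiply the optimal precoders of TP $q$ by $\sqrt{\theta_q}$. Constraint (2c) is preserved.

*Verification of (10a).* TPs with $D_{qj}>b_0$ contribute at most $I_{th}/4$ to the leakage $(i,j)$. If the others contribute at most $I_{th}/2$ at the optimum, the total is at most $3I_{th}/4\le I_{th}-\tau_j$.

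Otherwise, each TP with $D_{qj}\le b_0$ has $u_q\ge4\tau_j/I_{th}$. Since $4\tau_j/I_{th}\le1$, this gives $1-\theta_q\ge2\tau_j/I_{th}$. The leakage was at most $I_{th}$, and it falls by at least $\tau_j$.

*Verification of (10b).* Fix a non-guard $q\in\mathcal A$. After scaling,

$$A_i:=\frac{N_i^{\mathcal A}}{N_i}=\frac{\sigma^2}{N_i}+\sum_{r\notin\mathcal O_q}\pi_{ir}\theta_r\ge\delta.$$

Let $m_i=\sum_{r\in\mathcal O_q}\pi_{ir}$. Then $A_i+m_i$ is a convex combination of $1$ and the numbers $\theta_r$ with $r\notin\mathcal O_q$. By Jensen's inequality,

$$\frac1{A_i}\le\frac1{A_i+m_i}+\frac{m_i}{\delta^2}\le1+\sum_r\pi_{ir}u_r+\frac{m_i}{\delta^2}.$$

Multiplying by $\omega_{qi}$ and summing gives

$$\sum_i\frac{\omega_{qi}}{A_i}\le W_q\big(1+(\boldsymbol\Pi\mathbf u)_q+\zeta_q\big)=\frac{W_q}{\theta_q}.$$

By concavity of the logarithm, the left-hand side of (10b) is

$$\sum_i\ln\Big(1+x_{qi}\frac{\theta_q}{A_i}\Big)\le\sum_i\ln(1+x_{qi})+\sum_i\omega_{qi}\Big(\frac{\theta_q}{A_i}-1\Big)\le C^q.$$

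*The loss.* Scaling does not increase the penalty, and $\sum_iR_i^q\le g$. The loss is therefore at most $g(Q_g+\sum_qu_q)$, where $Q_g\le b_0^\kappa\Gamma$ is the number of guards. By (17), Lemma 1(a) and $\sum_j\tau_j\le g\rho\Gamma$,

$$\sum_q\zeta_q\le K(\Gamma+Q_g)\le K\Gamma.$$

Lemma 2 gives $\sum_qu_q\le K\Gamma$, and (16) completes the proof. $\square$

## APPENDIX E
## PROOF OF THEOREM 4

First let $Q=128n^2$, and place the TPs on a grid with $8n$ columns and $16n$ rows. A *site* $r=(r_1,r_2)\in\{0,\dots,8n-1\}^2$ is identified with the TP at $(r_1,2r_2)$. The TPs in odd rows are called *sensors*.

All $P^q$ equal $1$, and the two antennas are labeled $+$ and $-$. Each UE hears at most one antenna of each TP, so only the diagonals of the matrices $\mathbf Q_i^q$ matter. All gains below are power gains.

The channels of site $r$ depend on a number $h_r$ with $|h_r|\le1/2$. No other data vary. Put

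$$\mathcal V=\{v\in\mathbb Z^2:0\le v_2<v_1\le n\},\qquad E_v(\mathbf x)=\sum_r[x_r-x_{r+v}]_+,$$

where the sum runs over those $r$ for which both $r$ and $r+v$ are sites.

**Lemma 4.** *In each case of Theorem 4, there is a family of instances as above with the following properties. Every feasible design determines numbers $x_r\in[0,1]$, each depending only on the precoders of site $r$, such that*

$$f\le V+\sum_rh_r(2x_r-1)-\sum_{v\in\mathcal V}c_vE_v(\mathbf x),\qquad f^\star\ge V+\Big|\sum_rh_r\Big|,\tag{18}$$

*where $V$ does not depend on the $h_r$. In case (a), $c_{(1,0)}=1/2$ and all other $c_v$ vanish. In case (b), $c_v=cv_1^{-\kappa}$ with $c=c(\kappa)\in(0,1]$.*

*Proof.* (a) Let $I_{th}=1$, and let the sensors have zero channels. Between horizontally adjacent sites $r$ and $r'=r+(1,0)$, place two UEs, a client and a victim. Both hear only antenna $+$ of $r$ and antenna $-$ of $r'$. The gains are $2+h_r$ and $2-h_{r'}$ for the client, and $1$ and $1$ for the victim. At both ends of each row, add such a pair hearing only the end site. Every UE has an adjacent site as its home.

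Let $x_r$ be the power that $r$ addresses to its right client on antenna $+$. Let $\ell_r$ be the power it addresses to its left client on antenna $-$, and put $o_r=1-x_r-\ell_r\ge0$. All other power earns gain at most $1$, so

$$f^r\le(2+h_r)x_r+(2-h_r)\ell_r+o_r\le2+h_r(2x_r-1)-o_r/2.$$

The leakage constraint from client to victim reads $x_r+\ell_{r'}\le1$, that is, $x_r-x_{r'}\le o_{r'}$. This proves the first inequality of (18), with $V=128n^2$. The designs with all $x_r=1$ and with all $\ell_r=1$ are feasible and have rank one, which proves the second.

(b) Let $\sigma^2=1$ and $I_{th}=4$. Let $C^q=\ln4$ at sites and $C^q=\ln2$ at sensors. Each site $r$ is home to two UEs that hear only $r$. One hears antenna $+$ with gain $2+h_r$, and the other hears antenna $-$ with gain $2-h_r$.

Each sensor $q$ is home to two UEs $q^+$ and $q^-$. Both hear antenna $+$ of $q$ with gain $\sqrt5$. In addition, $q^\pm$ hears antenna $\pm$ of every site $r$ with gain

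$$J_{qr}=D_{qr}^{-\kappa}\Big/\sum_{\text{sites }r'}D_{qr'}^{-\kappa}.$$

The denominator lies between $2^{-\kappa}$ and a constant depending on $\kappa$. No UE can receive total power above $4$, so (2b) always holds.

Let $x_r$ be the total power on antenna $+$ of site $r$. Since $J_{qr}\le1$, it follows that $f^r\le2+h_r(2x_r-1)$.

For a sensor $q$, write $R^\pm=R^q_{q^\pm}$, $N^\pm=N_{q^\pm}$ and $M=\sum_rJ_{qr}x_r$. Then $R^\pm+N^\pm\le T^\pm$, where

$$T^+=1+\sqrt5+M,\qquad T^-=2+\sqrt5-M.$$

Hence $1+R^\pm/N^\pm\ge T^\pm/(T^\pm-R^\pm)$, and (3) gives $(T^+-R^+)(T^--R^-)\ge T^+T^-/2$. Note that $2T^+T^-=(3+\sqrt5)^2+2M(1-M)$. By the inequality of arithmetic and geometric means,

$$f^q=R^++R^-\le3+2\sqrt5-\sqrt{2T^+T^-}\le\sqrt5-\frac{M(1-M)}6.$$

Let $r$ be the site directly below $q$. Then $D_{qr}=2$ and $D_{q,r+v}\le3v_1$ for $v\in\mathcal V$. Using $x(1-x')\ge[x-x']_+$ on $[0,1]^2$,

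$$M(1-M)\ge\sum_{r'}J_{qr}J_{qr'}x_r(1-x_{r'})\ge6c\sum_{v\in\mathcal V:\ r+v\text{ a site}}v_1^{-\kappa}[x_r-x_{r+v}]_+.$$

Summing over all TPs proves the first inequality of (18), with $V=64n^2(2+\sqrt5)$.

For the second, let every site serve its own UE at full power on antenna $+$. This meets its fronthaul limit, since $2+h_r\le3$. Let every sensor split its full power so that $R^\pm=(\sqrt5\pm1)/2$. Then $N^+=N^-=(3+\sqrt5)/2$ and $(1+R^+/N^+)(1+R^-/N^-)=2$. The design is feasible, has rank-one precoders, and has value $V+\sum_rh_r$. The mirror design has value $V-\sum_rh_r$. $\square$

Both families satisfy the required assumptions with an absolute constant $\rho$, $\beta=2$, $g=\mu_l=3\cdot2^\kappa$ and $C_{\min}=\ln2$.

*Proof of Theorem 4.* Set

$$h=\frac1{384n}\sum_{v\in\mathcal V}c_vv_1.$$

This equals $1/(768n)$ in case (a) and $c\,\psi_\kappa(n)/384$ in case (b), so $h\le1/2$. Consider three instances:

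- $\mathcal H^+$ has all $h_r=h$.
- $\mathcal H^-$ has all $h_r=-h$.
- $\mathcal H^0$ has $h_r=h$ for $r_1<4n$, and $h_r=-h$ otherwise.

Suppose that the expected error is at most $2hn^2=hQ/64$ on all three. By (18), $\sum_r\mathbb E(1-x_r)\le n^2$ on $\mathcal H^+$, and $\sum_r\mathbb Ex_r\le n^2$ on $\mathcal H^-$.

After $n$ rounds, the output of a TP depends only on the randomness and the data within $n$ hops. On $\mathcal H^0$, therefore, $x_r$ has the same law as on $\mathcal H^+$ if $r_1<3n$, and the same law as on $\mathcal H^-$ if $r_1\ge5n$.

Fix $v\in\mathcal V$ and let $m=\lceil5n/v_1\rceil$, so that $5n\le mv_1<6n$. For each of the $4n^2$ sites $r\in\{0,\dots,2n-1\}^2$, the points $r,r+v,\dots,r+mv$ are sites, and the last has first coordinate at least $5n$. Telescoping along these paths gives, on $\mathcal H^0$,

$$m\,\mathbb E\,E_v(\mathbf x)\ge\sum_{r\in\{0,\dots,2n-1\}^2}\mathbb E(x_r-x_{r+mv})\ge4n^2-n^2-n^2.$$

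Thus $\mathbb E\,E_v(\mathbf x)\ge nv_1/3$. By (18), the expected error on $\mathcal H^0$ is at least

$$\frac n3\sum_{v\in\mathcal V}c_vv_1-64hn^2=64hn^2,$$

which is a contradiction. Hence the expected error exceeds $hQ/64$ on one of the three instances.

For larger $Q$, stack copies of the grid vertically, with zero gains between copies, and use the same pattern of the $h_r$ in every copy. The indistinguishability statement depends only on the column index, so it remains valid. Summing each inequality over the copies gives the same bound. $\square$
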